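# Polynomial Max Functions Whose Proximal Sequences All Reach the Track Without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a minimizer $\bar x$ of a convex function with a fast track, proximal points lie on the track provided that $0\in\operatorname{ri}\partial f(\bar x)$. We ask whether this condition is needed for every proximal sequence to reach the track in finitely many steps and remain there. For maxima of convex analytic functions that are strongly transversal at a unique minimizer, the answer depends on the dimension of the track. In dimension at most one the condition is necessary. In every dimension at least two, and for every possible number of vanishing multipliers, we construct a maximum of convex polynomials that violates the condition, although its track captures the proximal sequence from every starting point and for every value of the proximal parameter. The smallest example has two pieces and three variables. In these examples the Hessian along the track is singular at the minimizer.

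*Keywords:* Convex minimization, proximal points, $\mathcal{VU}$-decomposition, finite identification, strict complementarity

*Mathematics Subject Classification:* Primary: 90C25, Secondary: 49J52, 65K10, 32B20

## 1. Introduction and motivation

Let $f:\mathbb R^n\to\mathbb R$ be convex with minimizer $\bar x$. The proximal point method generates the sequence

$$x_{k+1}=\arg\min_y\Big\{f(y)+\frac{\mu_k}{2}\|y-x_k\|^2\Big\}.\tag{1}$$

Mifflin and Sagastizábal [13] isolated a smooth trajectory through $\bar x$, the fast track, along which $f$ is smooth. Their Theorem 5.2 states that one step of (1) sends every point near $\bar x$ to the fast track, under the assumption

$$0\in\operatorname{ri}\partial f(\bar x).\tag{2}$$

For a maximum of smooth functions with affinely independent gradients, (2) is strict complementarity.

Fast tracks correspond to the active manifolds of partly smooth functions [7], [11], and (2) is the standard hypothesis for identifying such manifolds [8], [9]. Drusvyatskiy and Lewis [5] showed that it is necessary if the manifold is to capture *every* sequence that approaches $\bar x$ with subgradients tending to zero. An algorithm produces only a small part of those sequences, so this does not show that (2) is necessary for (1).

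There are examples in which algorithms fail to identify the manifold when (2) is dropped; see [9] and [16, §5.1]. Liang, Fadili and Peyré [12, Remark 3.5 of the arXiv version] describe the condition as almost necessary. The identification results for degenerate problems in [2], [6] and [14] place the iterates in a larger manifold or in a union of manifolds.

Here we keep the original track and require it to capture all sequences (1). We show that this requirement does not imply (2), even for polynomial data. The simplest case of our construction is a convex polynomial $Q$ on $\mathbb R^3$, with unique minimizer $0$, such that every proximal sequence for

$$f(u_1,u_2,v)=Q(u_1,u_2,v)+\max\{0,-v\}$$

eventually stays in the plane $v=0$. The penalty has multiplier zero, and deleting it changes neither the minimizer nor the minimum value.

We also prove a matching lower bound. If $f$ is subanalytic, has a unique minimizer, and is analytic along a track of dimension at most one, then the capture of all proximal sequences does imply (2). No assumption on second derivatives is needed. Thus three variables are the least possible for such an example.

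Section 2 fixes the terminology. Section 3 constructs a convex form whose stationary directions on a given cone lie in one plane. In Section 4 we perturb this form to obtain the examples, in Theorem 4.3. The lower bound is Theorem 5.4, and Corollary 5.5 combines the two results. Section 6 comments on their scope.

All norms written $\|\cdot\|$ are Euclidean. For a function on a unit sphere, $\nabla$ and $\nabla^2$ denote the spherical gradient and Hessian. A *form* is a homogeneous polynomial.

## 2. Tracks and proximal sequences

### 2.1. Tracks to minimizers

Since $0\in\partial f(\bar x)$, the $\mathcal{VU}$-decomposition at $\bar x$ is given by $\mathcal V=\operatorname{lin}\partial f(\bar x)$ and $\mathcal U=\mathcal V^\perp$.

**Definition 2.1.** A *track* at $\bar x$ is a set $\mathcal M$ of points $\bar x+u+v(u)$, with $u$ in a neighborhood of $0\in\mathcal U$, such that

(i) $v$ is a $C^2$-function with values in $\mathcal V$ and $v(u)=o(\|u\|)$; and

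(ii) $u\mapsto f(\bar x+u+v(u))$ is a $C^2$-function.

We say that $f$ is *analytic along* $\mathcal M$ if the function in (ii) is real analytic. When $\dim\mathcal U=0$, the track is $\{\bar x\}$. □

Suppose that $f=\max\{f_0,\dots,f_d\}$, with all pieces of class $C^2$ and active at $\bar x$. *Strong transversality* means that the gradients $\nabla f_i(\bar x)$ are affinely independent. By the Implicit Function Theorem, the equations $f_0=\dots=f_d$ then define a track, which we call the track of $f$. If the pieces are analytic, then $f$ is analytic along it. The *multipliers* are the unique convex weights with $\sum_i\alpha_i\nabla f_i(\bar x)=0$, and (2) says that none of them vanishes.

This is the trajectory of [13, Theorem 4.2], where it is shown to be a fast track under (2). We omit the word "fast" because, without (2), we do not assert that the $\mathcal U$-Lagrangian for the subgradient $0$ is $C^2$.

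### 2.2. Capture

A *proximal sequence* is a sequence (1) whose parameters $\mu_k$ lie in a compact subinterval of $(0,\infty)$. Every such sequence converges to a minimizer [15]. A track *captures* a sequence if it contains all but finitely many of its terms.

## 3. A convex form with coplanar stationary directions

Let $W\ne\{0\}$ be a closed convex cone in $\mathbb R^d$ that contains no line. Choose $e\in\mathbb R^d$ such that

$$e^\top z\ge\|z\|\quad\text{for all }z\in W.\tag{3}$$

Let $K:=\mathbb R^2\times W$ and let $S$ be the unit sphere of $\mathbb R^2\times\mathbb R^d$. We identify $z\in\mathbb R^d$ with $(0,0,z)$, and write $\zeta(x)$ for the $\mathbb R^d$-component of $x$. The normal cone to $K$ at $x\in K$ is

$$N_K(x)=\{\nu\in\mathbb R^d:\ \nu^\top z\le0\text{ for all }z\in W,\quad \nu^\top\zeta(x)=0\}.\tag{4}$$

A point $w\in S\cap K$ is *stationary* for a function $h$ on $S$ if $0\in\nabla h(w)+N_K(w)$. At such a point, $h$ has a nonnegative derivative along every smooth curve that starts at $w$ and stays in $S\cap K$.

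We use the following points of the circle $S_0:=\{w\in S:\zeta(w)=0\}$:

$$a_1=(1,0,0),\quad a_2=(0,1,0),\quad a_3=(\tfrac12,\tfrac{\sqrt3}2,0),\quad b=(-\tfrac12,\tfrac{\sqrt3}2,0).$$

Put $Z:=\{\pm a_1,\pm a_2,\pm a_3\}$.

### 3.1. A smooth function on the sphere

**Lemma 3.1.** *There is an even $C^\infty$-function $H$ on $S$ with the following properties.*

(i) *Every stationary point of $H$ belongs to $Z\cup\{b\}$.*

(ii) *Near each $a\in Z$, $H$ is invariant under $\zeta\mapsto-\zeta$, and $\nabla H(a)=0$. The Hessian at $a$ is block diagonal, with a nonzero entry along $S_0$ and the block $\kappa(a)I$ on $\mathbb R^d$. Moreover, $\kappa(\pm a_1)\ge3$, while $\kappa(a)<0$ at the other four points.*

(iii) *$\nabla H(b)$ is a positive multiple of $e$, and the second derivative of $H$ along $S_0$ at $b$ is nonzero.*

(iv) *$\nabla^2H\succeq-\frac12I$ on $S$.*

**Proof.** Write each $w\ne\pm a_1$ as $w=(s,\sqrt{1-s^2}\,y)$, where $|s|<1$ and $y=(t,z)$ is a unit vector in $\mathbb R\times\mathbb R^d$. Then $w\in K$ exactly when $z\in W$. A *meridian* is a curve $y=(\cos\theta,\hat z\sin\theta)$, $0\le\theta\le\pi$, with $\hat z$ a unit vector in $W$.

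Let $\omega(s):=s^2-2s^4$, whose critical points $0,\pm\frac12$ are nondegenerate, and let $T:=[-\frac14,\frac34]$. The derivative of $\omega$ is negative at both ends of $T$, and $\frac34$ is its only minimizer on $T$. Hence there is a smooth function $\phi\ge0$, vanishing outside $T$, such that $(\omega-\phi)'<0$ on $T$.

Choose smooth nonnegative functions $\beta_0,\beta_1,\chi$ as follows:

- $\beta_0$ is even, is positive exactly on $(-\frac13,\frac13)$, and equals $1$ near $0$;
- $\beta_1$ is positive exactly on $(\frac14,\frac78)$, and equals $1$ near $\frac12$;
- $\chi(t)=0$ for $t\le0$, and $\chi(t)=1$ for $t\ge\frac12$.

Take $\delta\in(0,\frac12)$ with $4\delta\|e\|\max|\chi'|\le1$ and set

$$\ell(y):=-t+2\delta\chi(t)\,e^\top z.$$

Along each meridian, (3) gives

$$\frac{d\ell}{d\theta}\ge\tfrac12\sin\theta+2\delta\chi(\cos\theta)\cos\theta>0\qquad(0\le\theta<\pi).\tag{5}$$

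Finally, let $\eta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\delta/2]$ and to $1$ on $[\delta,\infty)$. For small $\varepsilon>0$ define

$$\begin{aligned}h(w):={}&\omega(s)-\eta(e^\top z)\phi(s)-\eta(-e^\top z)\phi(-s)\\&+\varepsilon\big[\beta_1(-s)\ell(y)+\beta_0(s)t^2+\beta_1(s)\ell(-y)\big].\end{aligned}$$

This function is even. It equals $\omega(s)$ for $|s|\ge\frac78$, so it extends smoothly to $S$. At most one of the two terms containing $\eta$ is nonzero, and $\omega-\phi>-1$ on $(-1,1)$. Hence, for small $\varepsilon$, we have $h>-1$ except at $\pm a_1$, where $h=-1$.

Let $w\ne\pm a_1$ be stationary for $h$. Then $\partial_sh=0$ and, if $z\ne0$, the derivative along the meridian through $w$ also vanishes. Note that $\eta(-e^\top z)=0$ on $K$. For small $\varepsilon$ there are four cases.

*Case $s\notin T$.* Here $\partial_sh=\omega'+O(\varepsilon)$, and the error vanishes near $s=-\frac12$. Thus $s=-\frac12$, where $h=\omega(-\frac12)+\varepsilon\ell(y)$. By (5), $z=0$, so $w$ is $b$ or $-a_3$.

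*Case $s\in T$, $\|z\|\ge\delta$.* Here $\partial_sh=(\omega-\phi)'+O(\varepsilon)<0$, which is impossible.

*Case $s\in T$, $0<\|z\|<\delta$.* Move along the meridian so that $\|z\|$ increases. The term $-\eta(e^\top z)\phi(s)$ does not increase, and $t^2$ has a negative derivative. So does

$$\ell(-y)=\begin{cases}\sqrt{1-\|z\|^2}&\text{if }t>0,\\-\sqrt{1-\|z\|^2}-2\delta e^\top z&\text{if }t<0.\end{cases}\tag{6}$$

On $T$ we have $\beta_0+\beta_1>0$ and $\beta_1(-s)=0$. Thus $h$ has a negative derivative along the meridian, which is again impossible.

*Case $s\in T$, $z=0$.* Now $\partial_sh=\omega'+O(\varepsilon)$, and the error vanishes near $0$ and $\frac12$. Thus $w$ is one of $\pm a_2$, $a_3$, $-b$. The second line of (6) excludes $-b$.

This proves (i) for $h$. Near $a_2$, $a_3$ and $b$, respectively, $h-\omega(s)$ equals

$$\varepsilon(1-\|z\|^2),\qquad\varepsilon\sqrt{1-\|z\|^2},\qquad\varepsilon\big(2\delta e^\top z-\sqrt{1-\|z\|^2}\big).$$

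Near $\pm a_1$, writing $w=(s,w')$, we have $1+h=\|\Xi(w)\|^2$ with the smooth map $\Xi(w)=\sqrt{3-2\|w'\|^2}\,w'$. Consequently $h$ satisfies (ii) and (iii).

Now set $H:=\varepsilon_1\sqrt{1+h+\varepsilon_2}$, with $\varepsilon_1>0$ and $0<\varepsilon_2\le1$. This transformation preserves (i)–(iii), except possibly for the size of the positive number $\kappa(\pm a_1)$.

The Hessian of $\sqrt{1+h+\varepsilon_2}$ is bounded below uniformly in $\varepsilon_2$. This is clear away from $\pm a_1$. Near those points the function is a convex $1$-Lipschitz function of $\Xi$, and the chain rule gives the bound. We can therefore fix $\varepsilon_1$ so that (iv) holds for all $\varepsilon_2$. Since

$$\nabla^2H(a_1)=\frac{\varepsilon_1}{2\sqrt{\varepsilon_2}}\nabla^2h(a_1),$$

a small $\varepsilon_2$ gives $\kappa(\pm a_1)\ge3$. □

### 3.2. Passing to a polynomial

For a smooth function $\Theta$ on $S$, the Hessian of $\|x\|\exp\Theta(x/\|x\|)$ at $w\in S$, restricted to $w^\perp$, is

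$$\exp(\Theta)\,\big(I+\nabla^2\Theta+\nabla\Theta\nabla\Theta^\top\big).\tag{7}$$

By Lemma 3.1(iv), $\gamma(x):=\|x\|\exp H(x/\|x\|)$ is therefore a norm whose unit sphere has positive curvature. Approximation of norms by forms is classical; see, for instance, [1]. We need it with control of derivatives and with interpolation on $Z$.

**Lemma 3.2.** *Fix an integer $J\ge2$. For all large $j$ there are forms $q_j$, positive off the origin and of even degrees $D_j\to\infty$, and numbers $\lambda_j\to1$, such that the functions $\Theta_j:=D_j^{-1}\log q_j|_S$ satisfy the following:*

(i) *$\Theta_j\to H$ in $C^2(S)$; and*

(ii) *$\Theta_j-\lambda_jH$ vanishes on $Z$, together with its derivatives of order at most $J$.*

**Proof.** Consider the forms of degree $2j$

$$P_j(x):=j^{(d+1)/2}\int_S\big(x^\top\nabla\gamma(y)\big)^{2j}\,dy.$$

For $x\in S$, the function $y\mapsto(x^\top\nabla\gamma(y)/\gamma(x))^2$ attains its maximum value $1$ only at $y=\pm x$. Both maxima are nondegenerate, because

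$$\gamma(x)-x^\top\nabla\gamma(y)=\gamma(x)-\gamma(y)-\nabla\gamma(y)^\top(x-y)$$

and (7) is positive definite for $\Theta=H$.

By the Morse lemma with parameters, near each maximum this function equals $\exp(-\|z\|^2)$ in coordinates $z\in\mathbb R^{d+1}$ that depend smoothly on $x$, locally in $x$. After a smooth cutoff, the corresponding contribution to $A_j:=P_j/\gamma^{2j}$ is

$$\int\exp(-\|z\|^2)\,\rho(x,z/\sqrt j)\,dz,$$

where $\rho$ is smooth and compactly supported in its second argument, with $\rho(x,0)>0$. The remaining contribution and each of its $x$-derivatives are exponentially small. Hence $A_j$ converges in $C^J(S)$ to a positive even function $A$.

Even polynomials are dense among the even functions in $C^J(S)$. The map sending such a function to its $J$-jets at $a_1,a_2,a_3$ is onto a finite-dimensional space. It therefore has a linear right inverse $\mathcal R$ with values in the even polynomials. Choose an even polynomial $\Pi$ close to $1/A$ in $C^J(S)$, and let

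$$\Pi_j:=\Pi+\mathcal R\big(\text{jets of }1/A_j-\Pi\big).$$

These polynomials have bounded degree and the same jets on $Z$ as $1/A_j$. If $\Pi$ is close enough to $1/A$, they converge to a polynomial that is positive on $S$. Multiplying their monomials by powers of $\|x\|^2$, we regard them as forms of one degree $2l$.

Set $q_j:=P_j\Pi_j$, $D_j:=2j+2l$ and $\lambda_j:=2j/D_j$. On $S$,

$$\Theta_j=\lambda_jH+D_j^{-1}\log(A_j\Pi_j).$$

The logarithm is bounded in $C^2(S)$ and has zero $J$-jets on $Z$. □

**Proposition 3.3.** *There are $\vartheta\in(0,\frac12]$, an integer $J>4/\vartheta$, and a form $q$ of even degree $D\ge4$, with $q>0$ and $\nabla^2q\succ0$ off the origin, such that $\Theta:=D^{-1}\log q|_S$ has the following properties.*

(i) *Outside $Z$, $\Theta$ has at most one stationary point $b'$. For some $c_0>0$, this point satisfies $\nabla\Theta(b')^\top z\ge c_0\|z\|$ for all $z\in W$.*

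(ii) *For $w\in S\cap K$ near $a\in Z$ and $\nu\in N_K(w)$,*
$$\|\nabla\Theta(w)+\nu\|^2\ge\vartheta\,|\Theta(w)-\Theta(a)|.$$

(iii) *As $w\to a\in Z$,*
$$\zeta(\nabla\Theta(w))=\kappa_a\zeta(w)+o(\|\zeta(w)\|)+O(\|w-a\|^J),$$
*where $\kappa_a\ge2$ for $a=\pm a_1$, and $\kappa_a<0$ otherwise.*

**Proof.** First let $\Theta$ be any function sufficiently close to $H$ in $C^2(S)$ whose gradient vanishes on $Z$. For $a\in Z$, let $a^\perp$ be a unit tangent to $S_0$ at $a$. By (4), $\nu\in N_K(w)$ is orthogonal to $a^\perp$ and to $\zeta(w)$. Projecting onto the span of these two vectors and using Lemma 3.1(ii), we obtain

$$\|\nabla\Theta(w)+\nu\|\ge c_1\|w-a\|$$

near $a$. Also $|\Theta(w)-\Theta(a)|\le c_2\|w-a\|^2$. The positive constants and the neighborhoods depend only on $H$. This proves (ii), with $\vartheta$ depending only on $H$. It also shows that these neighborhoods contain no stationary point outside $Z$.

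On a fixed neighborhood of $b$, Lemma 3.1(iii) and (3) give $\nabla\Theta(w)^\top z\ge c_0\|z\|$ for $z\in W$. Stationarity implies $\nabla\Theta(w)^\top\zeta(w)=0$, and hence $w\in S_0$. The second derivative along $S_0$ does not vanish there, so there is at most one such point. Outside all these neighborhoods, $\operatorname{dist}(0,\nabla H+N_K)$ has a positive lower bound by compactness. Thus (i) holds.

Now fix $J>4/\vartheta$ and take $q=q_j$ from Lemma 3.2, with $j$ large. Near $a\in Z$, the vector $\zeta(\nabla H)$ vanishes on $S_0$ by symmetry, so it equals $\kappa(a)\zeta(w)+o(\|\zeta(w)\|)$. Lemma 3.2(ii) then gives (iii) with $\kappa_a=\lambda_j\kappa(a)$.

Finally, (7) is positive definite for $\Theta$. Thus the Hessian of $q^{1/D}$ is positive semidefinite with only the radial direction in its kernel, and $\nabla^2q\succ0$ off the origin. □

## 4. A class of polynomial functions that capture all proximal sequences

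Write $x=(u_1,u_2,v)$. With $q$ from Proposition 3.3, define

$$Q(x):=q(x)+(e^\top v)\,\psi(x)+\Lambda\|x\|^{D+2},\qquad\psi(x):=(u_1^2-u_2^2)\|x\|^{D-2}.\tag{8}$$

For suitable $c_1,c_2>0$ independent of $\Lambda>0$,

$$\nabla^2Q(x)\succeq\|x\|^{D-2}\big(c_1-c_2\|x\|+\Lambda\|x\|^2\big)I.$$

Fix $\Lambda$ so large that the expression in parentheses is always positive. Then $Q$ is a convex polynomial with unique minimizer $0$. Note that $\psi$ is positive at $\pm a_1$ and negative at the other points of $Z$.

Call a sequence of nonzero points $x_k\in K$ *admissible* if $x_k\to0$ and

$$\mu_k(x_k-x_{k+1})\in\nabla Q(x_{k+1})+N_K(x_{k+1})+o(\|x_{k+1}\|^D),\tag{9}$$

with $\mu_k$ in a compact subinterval of $(0,\infty)$. For such a sequence put

$$r_k:=\|x_k\|,\qquad w_k:=x_k/r_k,\qquad\tau_k:=\frac{Dq(x_{k+1})}{\mu_kr_{k+1}^2}=O(r_{k+1}^2).$$

**Lemma 4.1.** *For an admissible sequence, $\sum_k\tau_k=\infty$ and $w_k$ converges to a stationary point $a$ of $\Theta$. If $a\in Z$, then $\|w_k-a\|^J=o(r_k)$.*

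**Proof.** Let $n_k$ be the normal vector in (9). Since $n_k^\top(x_k-x_{k+1})\le0$, multiplying (9) by $x_k-x_{k+1}$ shows that both this step and $n_k$ are $O(r_{k+1}^{D-1})$. Using

$$\nabla q(rw)=\frac{Dq(rw)}r\big(w+\nabla\Theta(w)\big),$$

we rewrite (9) as

$$\frac{x_k}{r_{k+1}}=(1+\tau_k)w_{k+1}+\tau_k(\xi_k+\pi_k),\qquad\xi_k:=\nabla\Theta(w_{k+1})+\nu_k.\tag{10}$$

Here $\nu_k\in N_K(w_{k+1})$ is bounded, and $\pi_k=O(r_{k+1})$ collects the last two terms of (8) and the error in (9). As $\xi_k\perp w_{k+1}$,

$$\frac{r_k}{r_{k+1}}=1+\tau_k+O(\tau_kr_{k+1}),\qquad w_k-w_{k+1}=\tau_k\big(\xi_k+O(r_{k+1})\big).\tag{11}$$

The first relation and $r_k\to0$ give $\sum\tau_k=\infty$.

Since $\nu_k^\top(w_k-w_{k+1})\le0$, Taylor's formula yields

$$\Theta(w_k)-\Theta(w_{k+1})\ge\xi_k^\top(w_k-w_{k+1})-O(\tau_k^2)\ge\tau_k\big(\|\xi_k\|^2-O(r_{k+1})\big).$$

Hence, for a large constant $A$, the numbers $\Phi_k:=\Theta(w_k)+Ar_k$ eventually satisfy

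$$\Phi_k-\Phi_{k+1}\ge\tau_k\sigma_k^2,\qquad\sigma_k:=\big(\|\xi_k\|^2+\tfrac12Ar_{k+1}\big)^{1/2}.\tag{12}$$

In particular, $\sum\tau_k\|\xi_k\|^2<\infty$.

Fix a small $\varepsilon>0$, and consider the indices for which $w_{k+1}$ is at distance at least $\varepsilon$ from the finite stationary set. On these indices $\|\xi_k\|$ is bounded away from zero. The corresponding $\tau_k$, and hence the corresponding step lengths $\|w_k-w_{k+1}\|$, have finite sums. The sequence therefore enters the $\varepsilon$-neighborhood of the stationary set infinitely often, and its late excursions from that neighborhood have length less than $\varepsilon$. Since its steps tend to zero, it eventually stays within $2\varepsilon$ of one stationary point. This proves convergence.

Suppose that the limit $a$ is in $Z$, and let $\Delta_k:=\Phi_k-\Theta(a)$. These numbers eventually decrease to $0$. Proposition 3.3(ii) gives $\sigma_k^2\ge\vartheta\Delta_{k+1}$. By (11) and (12), for large $k$,

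$$\Delta_k\ge(1+\vartheta\tau_k)\Delta_{k+1}\ge(r_k/r_{k+1})^{\vartheta/2}\Delta_{k+1},$$

so $\Delta_k=O(r_k^{\vartheta/2})$. Furthermore,

$$\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\frac{\tau_k\sigma_k^2}{2\sqrt{\Delta_{k+1}+\tau_k\sigma_k^2}}\ge\frac{\tau_k\sigma_k}{2\sqrt{1+1/\vartheta}}.$$

Since $\|w_k-w_{k+1}\|=O(\tau_k\sigma_k)$, summation gives $\|w_k-a\|=O(r_k^{\vartheta/4})$. The last assertion follows from $J>4/\vartheta$. □

**Lemma 4.2.** *Every admissible sequence satisfies $\zeta(x_k)=0$ for all large $k$.*

**Proof.** Let $a=\lim w_k$ and $\zeta_k:=\zeta(w_k)\in W$. All estimates below are for large $k$.

*Case $a=b'$.* If $\zeta_{k+1}\ne0$, multiply the second relation in (11) by $\zeta_{k+1}/\|\zeta_{k+1}\|$. By (4) and Proposition 3.3(i),

$$\|\zeta_k\|\ge\|\zeta_{k+1}\|+\tfrac12c_0\tau_k.$$

In particular, $\zeta_k\ne0$. If infinitely many $\zeta_k$ were nonzero, backward induction would give this inequality for all large $k$. That contradicts $\sum\tau_k=\infty$.

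In the remaining cases $a\in Z$, so $\zeta_k\to0$. From (8) and (9),

$$\pi_k=\psi_ar_{k+1}e+o(r_{k+1}),\qquad\psi_a:=\frac{\psi(a)}{Dq(a)}.$$

Take the $\mathbb R^d$-component of (10) and divide by $r_k/r_{k+1}$. Proposition 3.3(iii) and Lemma 4.1 give

$$\zeta_k=(1+\kappa_a\tau_k)\zeta_{k+1}+\tau_k\big[\psi_ar_{k+1}e+\nu_k'+o(\|\zeta_{k+1}\|+r_{k+1})\big],\tag{13}$$

where $\nu_k'\in N_K(w_{k+1})$.

*Case $a=\pm a_1$.* Here $\kappa_a\ge2$ and $\psi_a>0$. If $\zeta_{k+1}\ne0$, multiply (13) by $\zeta_{k+1}/\|\zeta_{k+1}\|$. By (3) and (4),

$$\|\zeta_k\|\ge(1+\tfrac32\tau_k)\big(\|\zeta_{k+1}\|+\tfrac12\psi_a\tau_kr_{k+1}\big).$$

Since $r_k\le(1+\frac32\tau_k)r_{k+1}$, it follows that

$$\frac{\|\zeta_k\|}{r_k}\ge\frac{\|\zeta_{k+1}\|}{r_{k+1}}+\tfrac12\psi_a\tau_k.$$

We conclude as in the first case.

*Case $a=\pm a_2$ or $a=\pm a_3$.* Here $\kappa_a<0$ and $\psi_a<0$. If $\zeta_k\ne0$, multiply (13) by $\zeta_k/\|\zeta_k\|$. The normal vector contributes a nonpositive term, so

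$$\|\zeta_k\|\le(1+\tfrac12\kappa_a\tau_k)\|\zeta_{k+1}\|+\tfrac12\psi_a\tau_kr_{k+1}<\|\zeta_{k+1}\|.$$

The norms would then increase from this index on, contradicting $\zeta_k\to0$. □

We can now give the main result. Let $\sigma_C(v):=\max_{g\in C}g^\top v$ denote the support function of a compact convex set $C$.

**Theorem 4.3.** *Let $m\ge2$ and $d\ge1$. Let $C\subset\mathbb R^d$ be a compact convex set with nonempty interior and with $0$ on its boundary. Suppose that $C$ coincides with a cone near $0$, as every such polytope does. Then there is a convex polynomial $Q$ on $\mathbb R^m\times\mathbb R^d$ such that*

$$f(u,v):=Q(u,v)+\sigma_C(v)$$

*has the following properties.*

(i) *The origin is the unique minimizer of $f$, and $\partial f(0)=\{0\}\times C$. Thus (2) fails.*

(ii) *The track $\mathcal M=\mathbb R^m\times\{0\}$ captures every proximal sequence, from every starting point.*

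(iii) *It also captures every proximal gradient sequence*
$$x_{k+1}=\arg\min_{x=(u,v)}\Big\{\nabla Q(x_k)^\top x+\sigma_C(v)+\frac{\mu_k}2\|x-x_k\|^2\Big\}$$
*that converges to $0$ and has parameters in a compact subinterval of $(0,\infty)$.*

**Proof.** First let $m=2$. The normal cone $W$ to $C$ at $0$ is nonzero, and it contains no line because $C$ has interior points. Define $Q$ by (8) for this cone. Statement (i) follows from $\sigma_C\ge0$ and $\nabla Q(0)=0$.

Consider a sequence as in (ii) or (iii). It converges to $0$. If one term is $0$, so are all later terms, so assume that no term is $0$. The optimality condition reads

$$\mu_k(x_k-x_{k+1})=\nabla Q(\tilde x_k)+n_k,\qquad n_k\in\partial\sigma_C(v_{k+1}),$$

where $\tilde x_k=x_{k+1}$ in (ii) and $\tilde x_k=x_k$ in (iii). In particular, $n_k\to0$.

The inclusion says that $v_{k+1}$ is normal to $C$ at $n_k$. Near $0$, the set $C$ coincides with the polar cone of $W$. For large $k$ we therefore have $x_{k+1}\in K$ and $n_k\in N_K(x_{k+1})$. In case (ii), a tail of the sequence is thus admissible.

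In case (iii), multiplying the optimality condition by $x_k-x_{k+1}$ gives $\|x_k-x_{k+1}\|=O(r_k^{D-1})$. Since $D\ge4$,

$$\nabla Q(x_k)-\nabla Q(x_{k+1})=O(r_k^{2D-3})=o(r_{k+1}^D),$$

so a tail is again admissible. Lemma 4.2 proves (ii) and (iii).

For $m>2$, add $\frac12(u_3^2+\dots+u_m^2)$ to $Q$. Both iterations separate, and the components $(u_1,u_2,v)$ behave as before. □

**Remark 4.4.** The number of steps before capture is unbounded on every neighborhood of $0$. For a fixed parameter, start at $x_0=(0,v)$ with $v\in W\setminus\{0\}$ small. Each proximal step has length $O(\|v\|^{D-1})$, so reaching $\mathcal M$ takes at least a constant times $\|v\|^{2-D}$ steps. Thus the theorem is consistent with the characterization in [5]. □

## 5. Tracks of dimension at most one

We now show that the restriction $m\ge2$ cannot be removed. Fix a constant parameter $\mu$. After a translation and a rescaling of $f$, we may assume that $\bar x=0$, $f(0)=0$ and $\mu=1$.

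Let $p$ be the proximal mapping and $F$ the Moreau–Yosida regularization. Recall that $F$ is convex and that $\nabla F(x)=x-p(x)$ is $1$-Lipschitz. We also use the standard inequalities

$$F(x)\ge\tfrac12\|\nabla F(x)\|^2,\qquad x^\top p(x)\ge\|p(x)\|^2,\qquad\|x\|^2-\|p(x)\|^2\ge F(x).\tag{14}$$

**Lemma 5.1.** *If $x_0$ is small enough and $x_0\notin\partial f(0)$, then no term of its proximal sequence is $0$.*

**Proof.** We have $p(x)=0$ exactly when $x\in\partial f(0)$, and $\|p(x)\|\le\|x\|$. It therefore suffices to show that $p(x)\notin\partial f(0)\setminus\{0\}$ for small $x$.

Otherwise there are $x_i\to0$ with $y_i:=p(x_i)\in\partial f(0)\setminus\{0\}$ and $y_i/\|y_i\|\to w$. For each $g\in\partial f(0)$, monotonicity gives $(x_i-y_i-g)^\top y_i\ge0$, and hence $g^\top w\le0$. Taking $g=y_i$ for large $i$ gives a contradiction. □

For the next two lemmas, assume that $f$ is subanalytic near its unique minimizer $0$ and is analytic along a track $\mathcal M$ of dimension one. On $\mathcal M$ we then have

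$$f(x)=(c+o(1))\|x\|^D$$

for some even $D\ge2$ and some $c>0$. Analyticity ensures that the constant is the same on both halves of the track.

For $x\ne0$ write $r=\|x\|$ and $w=x/r$. Let $\nabla F(x)^\perp$ be the component of $\nabla F(x)$ orthogonal to $x$, and set

$$E(x):=\frac{F(x)}{r^D},\qquad R(x):=\frac{w^\top\nabla F(x)}{r^{D-1}},\qquad G(x):=\frac{\|\nabla F(x)^\perp\|}{r^{D-1}}.$$

Put $c_*:=c$ if $D>2$, and $c_*:=c/(1+2c)$ if $D=2$. As $x\to0$,

$$E(x)\le c_*+o(1)\ \text{ if }x\in\mathcal M,\qquad E(x)\ge c_*-o(1)\ \text{ if }p(x)\in\mathcal M.\tag{15}$$

For the first inequality, test the minimum defining $F(x)$ at $x$ when $D>2$. When $D=2$, test it at the track point whose $\mathcal U$-component is that of $x$ divided by $1+2c$. For the second, use $F(x)\ge(c-o(1))\rho^D+\frac12(r-\rho)^2$ with $\rho=\|p(x)\|\le r$, and minimize over $\rho$.

Fix $\bar c>c_*$, with $\bar c<\frac12$ if $D=2$. By (14), there is $\rho_0\in(0,1)$ such that

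$$\|p(x)\|\ge\rho_0\|x\|\quad\text{for all small }x\text{ with }E(x)\le\bar c.\tag{16}$$

Our estimates adapt the control function method of Kurdyka, Mostowski and Parusiński [10]. We use three facts about globally subanalytic sets and functions [3], [4]:

- they are preserved by first-order definitions;
- a globally subanalytic family of nonempty sets has a globally subanalytic selection;
- a globally subanalytic function on $(0,\varepsilon)$ has a convergent Puiseux expansion near $0$.

In particular, $F$ and $\nabla F$ are globally subanalytic on a small closed ball.

**Lemma 5.2.** *There are $\alpha,\beta\in(0,1)$ and $\varepsilon_0>0$ such that, for $0<r\le\varepsilon_0$,*

(i) *if $E\le\bar c\rho_0^{-D}$, then $|R-DE|\le r^\alpha(1+G)$; and*

(ii) *if $r^{\alpha/2}\le E-c_*\le\varepsilon_0$, then $G\ge(E-c_*)^\beta$.*

**Proof.** Along any differentiable curve of nonzero points, the chain rule gives

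$$\Big|E'-(R-DE)\frac{r'}r\Big|\le G\|w'\|.\tag{17}$$

[(i)] For small $r$, the set $\{\|x\|=r,\ E(x)\le\bar c\rho_0^{-D}\}$ is compact, and it is nonempty by (15). Select a subanalytic curve $x(r)$ that maximizes $|R-DE|/(1+G)$ on this set. Along the curve, $E$ and $w$ are bounded. Their Puiseux expansions give $r|E'|\le r^\alpha$ and $r\|w'\|\le r^\alpha$ for some $\alpha\in(0,1)$ and all small $r$. Now apply (17).

[(ii)] Let $A_s:=\{x\ne0:E(x)=c_*+s,\ \|x\|^{\alpha/2}\le s\}$. If these sets are empty for all small $s>0$, there is nothing to prove. Otherwise they are nonempty for all small $s$. Select a subanalytic curve $x(s)\in A_s$ with

$$G(x(s))\le\inf_{A_s}G+s.$$

The Puiseux expansions give $|r'/r|=O(1/s)$ and $\|w'\|=O(s^{-\beta_0})$ for some $\beta_0\in(0,1)$. Since $E'=1$ and $r^\alpha\le s^2$, part (i) and (17) imply

$$1\le(1+G)\,O(s)+G\,O(s^{-\beta_0}).$$

Thus $G(x(s))$ is at least a positive constant times $s^{\beta_0}$. For any $\beta\in(\beta_0,1)$, it follows that $\inf_{A_s}G\ge s^\beta$ for small $s$. □

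Define the control function $\Delta(x):=E(x)-c_*+\|x\|^{\alpha/2}$.

**Lemma 5.3.** *There is $\varepsilon>0$ with the following property. If $0<\|x_0\|<\varepsilon$, $\Delta(x_0)<\varepsilon$, and the proximal sequence from $x_0$ meets $\mathcal M$ infinitely often, then its terms are nonzero and their directions satisfy $\sum_k\|w_{k+1}-w_k\|\le1$.*

**Proof.** The letter $B$ denotes constants independent of $x$. Let $x=rw$ be small, with $E(x)\le\bar c$. By (16) we may write $p(x)=r_+w_+$, with $w_+$ a unit vector and $r_+\ge\rho_0r$. Put $g:=\nabla F(x)$, $G:=G(x)$ and $\delta:=\|w_+-w\|$.

By (14), the angle between $w$ and $w_+$ is acute. Its sine is $r^{D-1}G/r_+$, so

$$r_+\delta/\sqrt2\le r^{D-1}G\le r_+\delta.\tag{18}$$

We first change the direction of $x$ and then its length. Let $z:=rw_+$. Since $\nabla F$ is $1$-Lipschitz and $\|z\|=\|x\|$,

$$F(z)-F(x)\le g^\top(z-x)+\tfrac12\|z-x\|^2=-\tfrac12rr_+\delta^2.$$

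By (18), this gives $E(z)\le E(x)-\frac12G\delta$.

On the radial segment from $z$ to $p(x)$ we have $F\le F(z)\le F(x)$, and hence $E\le\bar c\rho_0^{-D}$. This segment lies within distance $2\|g\|$ of $x$, so $\|\nabla F\|\le3\|g\|$ on it. Lemma 5.2(i) at $x$ gives $\|g\|\le B(1+G)r^{D-1}$. The radial derivative of $E$ at radius $\rho$ is $(R-DE)/\rho$. Applying Lemma 5.2(i) along the segment, we obtain

$$E(p(x))-E(z)\le B(1+G)\,r^{\alpha-1}(r-r_+).\tag{19}$$

If $G\ge1$, then $r-r_+\le\|g\|\le Br\delta$ by (18), and the right side of (19) is at most $\frac14G\delta$ for small $r$. If $G<1$, it is at most $r^{\alpha/2}-r_+^{\alpha/2}$ for small $r$. In both cases,

$$\Delta(x)-\Delta(p(x))\ge\tfrac14G\delta.\tag{20}$$

For small $\varepsilon$, induction now shows that the whole sequence is nonzero, satisfies $E(x_k)\le c_*+\varepsilon\le\bar c$, and obeys (20). It tends to $0$ and meets $\mathcal M$ infinitely often. The second part of (15) therefore gives $\lim\Delta(x_k)\ge0$. Consequently $\Delta(x_k)\ge0$ and $E(x_k)\ge c_*/2$ for all $k$.

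Let $\lambda:=\alpha\beta/2$ and consider one step of the sequence.

If $G\ge r^\lambda$, then $\Delta(x)^\beta\le2G$. Indeed, this follows from Lemma 5.2(ii) when $E-c_*\ge r^{\alpha/2}$, and from $\Delta\le2r^{\alpha/2}$ otherwise. By (20) and concavity,

$$\delta\le\frac8{1-\beta}\big(\Delta(x)^{1-\beta}-\Delta(p(x))^{1-\beta}\big).$$

If $G<r^\lambda$, we use $r-r_+\ge F(x)/(2r)\ge c_*r^{D-1}/4$, which follows from (14). Together with (18), this gives

$$\delta\le Br^{\lambda-1}(r-r_+)\le B(r^\lambda-r_+^\lambda).$$

Summing over both kinds of steps yields $\sum_k\|w_{k+1}-w_k\|\le B(\varepsilon^{1-\beta}+\varepsilon^\lambda)$, which is at most $1$ for small $\varepsilon$. □

**Theorem 5.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and subanalytic near its unique minimizer $\bar x$. Suppose that $\dim\mathcal U\le1$, that $f$ is analytic along a track $\mathcal M$, and that $0\notin\operatorname{ri}\partial f(\bar x)$. Then, for each constant parameter $\mu>0$, every neighborhood of $\bar x$ contains the starting point of a proximal sequence that never meets $\mathcal M$.*

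**Proof.** Normalize as above. Let $\mathcal B$ be a small open ball about $0$, and put $\Omega:=\mathcal B\setminus\partial f(0)$. Since (2) fails, there is a point $v\in\mathcal V\cap\Omega$. By Lemma 5.1, sequences starting in $\Omega$ never reach $0$. This settles the case $\dim\mathcal U=0$.

Let $\mathcal U$ be spanned by a unit vector $\bar u$. Suppose that every sequence starting in $\mathcal B$ meets $\mathcal M$ infinitely often. With $\varepsilon$ from Lemma 5.3, define the open sets

$$O_\pm:=\Big\{x:\ 0<\|x\|<\varepsilon,\quad\Delta(x)<\varepsilon,\quad\Big\|\frac x{\|x\|}\mp\bar u\Big\|<\frac14\Big\}.$$

By (15), all small nonzero points on one half of the track lie in $O_+$, and all those on the other half lie in $O_-$.

Let $\Omega_\pm$ consist of the points of $\Omega$ whose proximal sequence has a term in $O_\pm$. These sets are open because $p$ is continuous. They cover $\Omega$ by our supposition, and they are disjoint by Lemma 5.3.

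Choose track points $x_\pm\in O_\pm\cap\mathcal B$. Every point of the segments $[x_+,v]$ and $[v,x_-]$, other than $v$, has a nonzero $\mathcal U$-component. Since $\partial f(0)\subset\mathcal V$, both segments lie in $\Omega$. They form a connected set that meets both $\Omega_+$ and $\Omega_-$, a contradiction.

Some sequence starting in $\mathcal B$ therefore meets $\mathcal M$ only finitely often. It stays in $\mathcal B$, and a tail of it has the required property. □

**Corollary 5.5.** *Let $m\ge0$ and $1\le j\le d$. The following statements are equivalent.*

(i) *Some maximum of $d+1$ convex analytic functions on $\mathbb R^{m+d}$ is strongly transversal at a unique minimizer, has exactly $j$ vanishing multipliers there, and has a track that captures every proximal sequence.*

(ii) *Some maximum of $d+1$ convex polynomials on $\mathbb R^{m+d}$ has these properties.*

(iii) *$m\ge2$.*

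**Proof.** Clearly (ii) implies (i). A function as in (i) is subanalytic and is analytic along its track, which has dimension $m$. Theorem 5.4 then gives (iii).

If (iii) holds, take a simplex $C=\operatorname{conv}\{g_0,\dots,g_d\}\subset\mathbb R^d$ in which the origin has exactly $j$ zero barycentric coordinates. The function in Theorem 4.3 is $\max_i\{Q(u,v)+g_i^\top v\}$, which proves (ii). □

**Remark 5.6.** Analytic pieces cannot be replaced by $C^\infty$ pieces in the lower bound. Use polar coordinates $(r,\theta)$ in the $(u,v)$-plane, and take a smooth $2\pi$-periodic function $h$ with $h'(0)=0$ and $h'<0$ on $(0,\pi]$. For small $\varepsilon>0$, the function $\gamma=r(1+\varepsilon h(\theta))$ is convex and positive off the origin. Let $\Gamma$ be smooth and convex on $[0,\infty)$, flat at $0$, with $\Gamma'>0$ elsewhere. Then $f_0=\Gamma\circ\gamma$ is convex and $C^\infty$, and $f=\max\{f_0,f_0-v\}$ violates (2).

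Near the origin we have $0\le\partial_vf_0(u,0)\le1$, so a proximal sequence that meets the track $v=0$ there remains on it. Any other proximal sequence has $v_k>0$ for large $k$, with $x_k-x_{k+1}$ a positive multiple of $\nabla\gamma(x_{k+1})$ of length $o(r_{k+1})$. Its angles then increase in $(0,\pi)$, so $h'(\theta_k)$ stays below a negative constant. Hence $\theta_{k+1}-\theta_k\ge c_1\log(r_k/r_{k+1})$ for some $c_1>0$, which is impossible as $r_k\to0$. This one-dimensional track therefore captures every proximal sequence. □

## 6. Concluding remarks

Condition (2) lets a single proximal step find the track [13]. If finitely many steps are allowed, the condition is no longer necessary, even for a maximum of two convex polynomials. Among strongly transversal analytic max functions with a unique minimizer, Corollary 5.5 shows that this phenomenon begins exactly with tracks of dimension two.

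The construction also has a consequence for smooth minimization. Take $d=1$ and $W=[0,\infty)$ in (8). By the argument for Theorem 4.3(iii), no constant-step gradient sequence for the convex polynomial $Q$ can converge to its minimizer while staying in the open half-space $v>0$. For a positive definite quadratic, every open half-space bounded by a hyperplane through the minimizer contains an eigendirection, and hence such a sequence for small step sizes.

Our examples are specially constructed, and we have not estimated their degree. Their Hessian along the track has a two-dimensional kernel at the minimizer, so they do not satisfy the positive definiteness assumption for the Newton step in [13, Theorem 5.5]. It would be interesting to find the least possible degree of an example in three variables.

## References

[1] A. Barvinok: Approximating a norm by a polynomial, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer (2003) 20–26.

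[2] M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang: Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436 (2026).

[3] L. van den Dries: A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, Bull. Amer. Math. Soc. 15 (1986) 189–193.

[4] L. van den Dries, C. Miller: Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[5] D. Drusvyatskiy, A. S. Lewis: Optimality, identifiability, and sensitivity, Math. Program. 147 (2014) 467–498.

[6] J. Fadili, J. Malick, G. Peyré: Sensitivity analysis for mirror-stratifiable convex functions, SIAM J. Optim. 28 (2018) 2975–3000.

[7] W. L. Hare: Functions and sets of smooth substructure: relationships and examples, Comput. Optim. Appl. 33 (2006) 249–270.

[8] W. L. Hare, A. S. Lewis: Identifying active constraints via partial smoothness and prox-regularity, J. Convex Anal. 11 (2004) 251–266.

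[9] W. L. Hare, A. S. Lewis: Identifying active manifolds, Algorithmic Oper. Res. 2 (2007) 75–82.

[10] K. Kurdyka, T. Mostowski, A. Parusiński: Proof of the gradient conjecture of R. Thom, Ann. of Math. 152 (2000) 763–792.

[11] A. S. Lewis: Active sets, nonsmoothness, and sensitivity, SIAM J. Optim. 13 (2002) 702–725.

[12] J. Liang, J. Fadili, G. Peyré: Activity identification and local linear convergence of forward–backward-type methods, SIAM J. Optim. 27 (2017) 408–437; arXiv:1503.03703.

[13] R. Mifflin, C. Sagastizábal: Proximal points are on the fast track, J. Convex Anal. 9 (2002) 563–579.

[14] Z. Qin, J. Liang: Partial smoothness, subdifferentials and set-valued operators, arXiv:2501.15540 (2025).

[15] R. T. Rockafellar: Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[16] Z. Xia, M. Tao, G. Yin: KL-guided support selection and subspace cubic Newton methods for sparse optimization, arXiv:2611.22940 (2026).
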